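# Node Distributions versus Readouts: A Sharp Depth Threshold for Correlated Sparse Random Graphs below Otter's Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph kernels such as MMD-GK compare distributions of node embeddings, on the premise that a readout discards information. We examine this premise on a basic similarity task: deciding whether two unlabeled, attribute-free Erdős–Rényi graphs of fixed mean degree $\lambda$ are independent or have edge correlation $s$. Let $\alpha\approx0.338$ be Otter's constant, and suppose $1/\lambda<s<\sqrt\alpha$. First, up to depth $\log_\lambda\log n-8\log_\lambda\log\log n$, no comparison of message-passing node distributions is asymptotically better than mean readouts of constant depth and dimension. The optimal sum of the two error probabilities is explicit, does not depend on $\lambda$, and exceeds $1/3$. This bound allows arbitrary width, precision and running time. Second, once the depth exceeds $\log_\lambda\log n$ by any diverging amount, an exhaustive comparison of node distributions has vanishing error. The main tool is a rank bound obtained by cutting the graph into a forest of typed half-edges.

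## 1 INTRODUCTION

Many graph similarities are computed in two stages. Message passing embeds the nodes of each graph, and the two collections of embeddings are then compared. Graph neural networks usually average each collection first. Sun & Fan (2024) argue that this readout may lose structural information. Their kernel, MMD-GK, instead applies maximum mean discrepancy (MMD) to the two node distributions. The Weisfeiler-Lehman (WL) kernel (Shervashidze et al., 2011) and its Wasserstein version (Togninalli et al., 2019) are also functions of node distributions.

This raises two questions. How much more does a node distribution say about similarity than a readout does? And how does the answer depend on depth, to which Sun & Fan found their kernel to be sensitive? Expressivity results and perturbation bounds do not decide either question, since a useful similarity must tolerate noise and separate unrelated graphs at the same time.

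We therefore study a task that requires both: telling a noisy, relabeled copy of a sparse random graph from an independent graph. The graphs have no attributes, and the mean degree $\lambda>1$ and correlation $s$ are fixed. If $s^2$ exceeds Otter's constant $\alpha$, counting trees solves the task (Mao et al., 2024). If $1/\lambda<s<\sqrt\alpha$, the task is solvable from the full graphs (Ding & Du, 2023; Feng, 2025). Published evidence of difficulty in this range concerns low-degree polynomials (Ding, Du & Li, 2023) and tests on one pair of neighborhoods (Ganassali et al., 2024). Neither covers an arbitrary function of all $n$ neighborhoods, which could exploit exact multiplicities or piece together rare overlapping neighborhoods.

In this range we determine the power of all such functions of message-passing embeddings, outside a window of $O(\log\log\log n)$ layers around

$$L_*=\log_\lambda\log n .$$

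Below the window, the best error is a constant $\varepsilon(s)>1/3$. A linear-kernel MMD of constant depth, with one offset per graph, already approaches it. Above the window, the best error tends to zero. The lower bound is the main contribution. It is unconditional, and it holds even when one of the two graphs is given in full.

## 2 PRELIMINARY

Throughout, $\lambda>1$ and $s\in(0,1)$ are fixed and $n\to\infty$. We write $|H|$ for the number of edges of $H$, and "whp" for "with probability tending to one".

**Definition 1.** *(Noisy Copy) Let $G\sim G(n,\lambda/n)$. Under $\mathbb P$, each vertex pair independently keeps its status with probability $s$ and is resampled otherwise. A uniformly random relabeling then gives $G'$. Under $\mathbb Q$, $G'$ is an independent sample from $G(n,\lambda/n)$. The error of a test is $\mathbb Q(\text{accept})+\mathbb P(\text{reject})$.*

**Definition 2.** *(L-Level Node Distribution) The depth-$L$ color of a vertex is the isomorphism type of its rooted tree of non-backtracking walks of length at most $L$. Equivalently, it is the WL color after $L$ rounds. Let $W_L(G)$ be the histogram of these colors. Let $\varepsilon_n(L)$ be the least error of a test based on $(W_L(G),W_L(G'))$.*

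The histogram $W_L$ determines the node distribution of every $L$-round message-passing network with constant input. Degree normalization uses one more round. Hence vanilla and Deep MMD-GK with $L-1$ layers are functions of $(W_L(G),W_L(G'))$, for all weights and kernel families.

**Definition 3.** *(Mean Readout) For a function $z$ from depth-$L$ colors to $\mathbb R^d$, the mean readout is $\Phi(G)=\frac1n\sum_v z(v)$.*

The squared MMD with a linear kernel is $\|\Phi(G)-\Phi(G')\|^2$. It is also the limit, as $h\to\infty$, of $h/2$ times the squared MMD with kernel $e^{-\|x-y\|^2/h}$.

**Definition 4.** *(Tree Experiment) For each unlabeled tree $T$ with at least one edge, take an independent pair $(X_T,X_T')$ of jointly Gaussian standard variables. Their correlation is $s^{|T|}$ under one hypothesis and $0$ under the other. Let $\varepsilon(s)$ be one minus the total variation distance between the two laws.*

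We use the following facts from Otter (1948). The generating function $\Psi(x)$ of unlabeled rooted trees, counted by vertices, has radius of convergence $\alpha=0.3383\ldots$, and $\Psi(\alpha)=1$. Unrooted trees have generating function $\Psi(x)-\frac12(\Psi(x)^2-\Psi(x^2))$, and the number with $k$ edges is of order $\alpha^{-k}k^{-5/2}$.

## 3 SHALLOW NODE DISTRIBUTIONS

### 3.1 WHAT A READOUT ACHIEVES

The benchmark is a reformulation of the tree-counting idea of Mao et al. (2024).

**Theorem 1.** *For every $\eta>0$ there are a mean readout $\Phi$, of depth and dimension independent of $n$, and a quadratic function $\beta$ such that the test accepting when*

$$\|\Phi(G)-\Phi(G')\|^2\le\beta(\Phi(G))+\beta(\Phi(G'))$$

*has limiting error at most $\varepsilon(s)+\eta$. Moreover, $\varepsilon(s)=0$ if $s^2>\alpha$, and $\varepsilon(s)>1/3$ if $s^2<\alpha$.*

The features are general functions of colors and may depend on $n$. We do not claim that a particular GCN architecture realizes them.

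### 3.2 OPTIMALITY ANALYSIS

Put $L_-=L_*-8\log_\lambda\log\log n$.

**Theorem 2.** *Suppose $s^2<\alpha$ and $L\le L_-$. Every test based on $W_L(G)$ and the entire graph $G'$ has error at least $\varepsilon(s)-o(1)$. If $W_L(G)$ is replaced by the histogram of rooted induced balls of radius $L$, the error is still bounded away from zero.*

Under these assumptions: *1) replacing MMD by a Wasserstein distance, a supremum over kernels or a learned comparison cannot improve on Theorem 1; 2) the readouts of Theorem 1 lose arbitrarily little of the distribution's value for this task; 3) encoders that see all cycles within distance $L$ also cannot make the error vanish.*

The proof expands the likelihood ratio by polynomial degree. The difficulty is to control degrees up to $n^{1-o(1)}$, where subgraphs with cycles are too numerous to count directly. We reveal all unusually large neighborhoods, which together form a forest, and cut every other edge into two typed half-edges. Given this information, the expected count of a subgraph is a combination of counts of lightly decorated forests. The relevant dimension therefore grows only at Otter's rate.

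## 4 DEEP NODE DISTRIBUTIONS

**Theorem 3.** *Suppose $\lambda s>1$ and $L-L_*\to\infty$. Then $\varepsilon_n(L)\to0$.*

The test searches over graphs consistent with the two histograms and is not efficient. Theorems 1–3 give the threshold.

**Corollary 1.** *Suppose $1/\lambda<s<\sqrt\alpha$. Then*

$$\varepsilon_n(L)\longrightarrow\begin{cases}\varepsilon(s)>1/3&\text{if }L\to\infty\text{ and }L\le L_-,\\[2pt] 0&\text{if }L-L_*\to\infty.\end{cases}$$

Table 1: Asymptotic optimal error of comparisons between node distributions.

| Correlation | $L\to\infty$, $L\le L_-$ | $L-L_*\to\infty$ |
|---|---|---|
| $s>\sqrt\alpha$ | $0$ | $0$ |
| $1/\lambda<s<\sqrt\alpha$ | $\varepsilon(s)$ | $0$ |
| $s<\min(1/\lambda,\sqrt\alpha)$ | $\varepsilon(s)$ | bounded away from $0$ (Feng, 2025) |

## 5 RELATED WORK

Appendix A discusses earlier results and the techniques we borrow.

## 6 CONCLUSION

For attribute-free sparse random graphs with $1/\lambda<s<\sqrt\alpha$, node distributions first outperform constant-depth readouts at depth $(1+o(1))\log_\lambda\log n$. At that depth the optimal error drops from above $1/3$ to zero. We have not determined the behavior inside the window or at $s^2=\alpha$. Attributed graphs and growing degrees also remain open.

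## A RELATED WORK

### A.1 GRAPH SIMILARITY

Sun & Fan (2024) bound the effect of perturbations on MMD-GK. Zhang, Cucuringu & Dong (2026) give sufficient margin conditions for networks to recognize noisy copies, and suggest correlation testing as a further criterion. Exact reconstruction of a sparse random graph from its balls requires depth of order $\log n$ (Ding, Jiang & Ma, 2023). Theorem 3 needs less depth because a list of candidate graphs suffices.

### A.2 CORRELATION TESTING

Wu, Xu & Yu (2020), Ding & Du (2023) and Feng (2025) study the limits of testing with both graphs in full. Theorem 3 adapts the dense common subgraph statistic of Ding & Du. Ganassali et al. (2024) prove Otter's threshold for a pair of correlated Galton–Watson trees of large degree. Ding, Du & Li (2023) and Li (2025) give low-degree evidence of hardness below it. Chen & Li (2026) derive unconditional conclusions from low-degree bounds in a different problem, planted subgraph detection.

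Our proofs use the subgraph expansion of the likelihood ratio from Mao et al. (2024), and truncation to sparse subgraphs as in Ding, Du & Li (2023). Lemma 1 is a version of limit theorems of Janson (1994). Regluing typed half-edges follows the configuration model of Bordenave & Caputo (2015), and Lemma 4 uses the standard switching method. The main new ingredient is the rank bound in Lemma 3.

## B PROOF FOR THEOREMS

### B.1 SETTING

We work with multigraphs. Each pair carries a Poisson number of edges of mean $\lambda/n$, and each vertex a Poisson number of loops of mean $\lambda/(2n)$, all independently. Noise with parameter $t$ retains each edge with probability $t$, adds an independent multigraph with rates multiplied by $1-t$, and relabels at random.

Deleting loops and merging parallel edges recovers Definition 1 exactly, once $\lambda$ and $s$ are changed by $O(1/n)$ to match the probabilities that a pair is empty in one graph and in both. This change affects no estimate, so we keep the notation. Colors and histograms always refer to the simplified graph.

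Let $H$ range over unlabeled multigraphs on at most $n$ vertices, none isolated, including the empty one. Let $N_H$ count copies of $H$, with parallel edges distinguished. The *excess* of $H$ is its number of edges minus its number of vertices. Its *cycle rank* is its excess plus its number of components.

Normalized sums of products of Charlier polynomials, taken over the copies of $H$, form an orthonormal basis $(\phi_H)$ of the invariant square-integrable functions. Both $\{\phi_H:|H|\le k\}$ and $\{N_H:|H|\le k\}$ span the invariant polynomials of degree at most $k$. For invariant $g$ and a fixed copy of $H$, Poisson summation by parts gives

$$\mathbb E[\phi_Hg]=(\mathbb EN_H)^{1/2}\,\mathbb E[\Delta_Hg],\qquad \Delta_Hg(G)=\sum_{S\subseteq E(H)}(-1)^{|H|-|S|}g(G+S).\tag{1}$$

The noise operator $\mathcal M_t$ is a self-adjoint Markov operator with $\mathcal M_t\phi_H=t^{|H|}\phi_H$. Its kernel with respect to $\mathbb Q$ is

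$$\sum_Ht^{|H|}\phi_H(G)\phi_H(Y)=e^{t\lambda n/2}\sum_H t^{|H|}(1-t)^{|G|+|Y|-2|H|}\frac{N_H(G)N_H(Y)}{\mathbb EN_H}.\tag{2}$$

The right side follows by summing over the retained multigraph. Superscripts, as in $\mathcal M_t^{\le k}$, restrict the range of $|H|$ on the left side. We write $\Lambda_k$ for the kernel of $\mathcal M_s^{\le k}$.

### B.2 PROOF OF THEOREM 1

**Lemma 1.** *For each tree $T$ there is a function $z_T$ of the depth-$|T|$ color and of $n$ such that $\xi_T(G)=n^{-1/2}\sum_vz_T(v)$ has the following properties.*

*(a) Under $\mathbb P$ and $\mathbb Q$, finite families of pairs $(\xi_T(G),\xi_T(G'))$ converge in law to the tree experiment. Adding a bounded number of prescribed edges changes $\xi_T$ by $o(1)$ in probability.*

*(b) If $H$ is a fixed forest with $m_T$ components isomorphic to $T$, then $\phi_H-\prod_Th_{m_T}(\xi_T)\to0$ in probability. Here $h_m$ is the orthonormal Hermite polynomial of degree $m$.*

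*Proof of Theorem 1.* Put $\rho_T=s^{|T|}$. The Gaussian log-likelihood ratio for trees with at most $j$ edges is

$$\sum_{|T|\le j}\left[-\frac{\rho_T(X_T-X_T')^2}{2(1-\rho_T^2)}+\frac{\rho_T(X_T^2+X_T'^2)}{2(1+\rho_T)}-\frac12\log(1-\rho_T^2)\right].$$

Substitute $\xi_T(G),\xi_T(G')$ and accept when the sum is nonnegative. This test has the stated form, with node features $\sqrt{n\rho_T/(2-2\rho_T^2)}\,z_T$. By Lemma 1(a), its error converges to the optimal error of the finite Gaussian experiment. That error decreases to $\varepsilon(s)$ as $j\to\infty$.

If $s^2>\alpha$, then $\sum_T\rho_T^2=\infty$, and Kakutani's theorem gives $\varepsilon(s)=0$.

Suppose $s^2<\alpha$. Convexity of $\Psi(x)/x$ gives $\Psi(\alpha^2)\le\alpha^2(2-\alpha)$, so

$$\sum_T\alpha^{|T|}=\frac{1+\Psi(\alpha^2)}{2\alpha}-1<0.76.$$

We have $-\log(1-y)\le1.23y$ on $[0,\alpha]$. Hence the full Gaussian likelihood ratio $\Lambda_\infty$ has second moment $\prod_T(1-\rho_T^2)^{-1}<2.6$. The total variation distance is at most $\frac12\sqrt{1.6}<2/3$. $\square$

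### B.3 PROOF OF THEOREM 2

Deeper histograms determine shallower ones, so take $L=\lfloor L_-\rfloor$. Fix $t\in(s,\sqrt\alpha)$ and put

$$r=s/t,\quad a=\log\log n,\quad R=\lfloor a^{-2}\log n\rfloor,\quad \omega=a^3,\quad k_0=\lceil\omega\lambda^{2\omega}\rceil,\quad k_1=ne^{-\omega}.$$

Then $L=O(a)$, $\lambda^L\le a^{-8}\log n$ and $k_0=n^{o(1)}$. Constants may depend on $\lambda,s,t$.

**Lemma 2.** *There are constants $\delta,C>0$ and an invariant set $\mathcal A$ of probability $1-o(1)$ with the following properties. Call subgraphs of members of $\mathcal A$ admissible, and put $K=\lfloor n^\delta\rfloor$.*

*(a) The sum of $t^{2|H|}$ over admissible $H$ with $|H|\le K$ is at most $C$.*

*(b) For $k_0\le k\le k_1$, every admissible $H$ with $|H|\le k$ has cycle rank at most $Ck/\omega$.*

*(c) Every induced $L$-ball in a member of $\mathcal A$ has at most one cycle.*

**Lemma 3.** *There are an invariant statistic $\sigma(G)$, a set $\Sigma$ of its values, and an invariant event $\mathcal G\subseteq\{\sigma\in\Sigma\}$ of probability $1-o(1)$ such that:*

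*(a) On $\mathcal G$, the histogram of rooted induced $L$-balls is determined by $\sigma$ and an invariant statistic $J$ that takes at most $\exp(n^{o(1)})$ values.*

*(b) $\sum_{\varsigma\in\Sigma}\|1_{\mathcal A}\mathcal M_t1_{\{\sigma=\varsigma\}}\|_2\le\exp(n^{o(1)})$.*

**Lemma 4.** *Let $S$ be a fixed simple graph with at most one cycle per component, and let $G\sim G(n,\lambda/n)$. The laws of $W_L(G\cup S)$ and $W_L(G)$ have total variation distance $o(1)$.*

*Proof of Theorem 2.* **Step 1: only bounded degrees matter.** Let $A(G,G')\in[0,1]$ be an acceptance probability that depends on $G$ only through its ball histogram. We show that for each fixed $k$,

$$\limsup_n\ \sup_A\big|\mathbb E_{\mathbb P}A-\mathbb E_{\mathbb Q}[\Lambda_kA]\big|\le\sqrt C\,r^k.\tag{3}$$

Generate the noise as $G\to Y\to G'$, with parameters $t$ and $r$. Requiring $G\in\mathcal G$ and $Y\in\mathcal A$ changes $\mathbb E_{\mathbb P}A$ by $o(1)$. The restricted expectation is the inner product of $1_{\mathcal G}A$ with the kernel of $\mathcal M_r1_{\mathcal A}\mathcal M_t$. We split $\mathcal M_r$ into three ranges.

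*Degrees at most $k$.* The kernel is

$$\sum_{|H|\le k}r^{|H|}\phi_H(G')\,\mathcal M_t(1_{\mathcal A}\phi_H)(G).$$

Since $\|1_{\mathcal A^c}\phi_H\|_1\le\Pr(\mathcal A^c)^{1/2}$, it is within $o(1)$ of $\Lambda_k$ in $L^1(\mathbb Q)$. Also $\|\Lambda_k\|_2=O_k(1)$, so dropping $1_{\mathcal G}$ costs $o(1)$.

*Degrees in $(k,K]$.* List the sizes of the admissible graphs as $d_1\le d_2\le\cdots$. If $H$ is not admissible, $N_H$ vanishes on $\mathcal A$. So the invariant polynomials of degree at most $j$, restricted to $\mathcal A$, have dimension at most $\#\{i:d_i\le j\}$.

Because $\|\mathcal M_t^{>j}\|\le t^{j+1}$, the $i$-th singular value of $1_{\mathcal A}\mathcal M_t$ is therefore at most $t^{d_i}$. The operator $\mathcal M_r^{(k,K]}1_{\mathcal A}$ has norm at most $r^k$ and rank at most $\#\{i:d_i\le K\}$. By Lemma 2(a),

$$\|\mathcal M_r^{(k,K]}1_{\mathcal A}\mathcal M_t\|_{\rm HS}^2\le r^{2k}\sum_{d_i\le K}t^{2d_i}\le Cr^{2k}.$$

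The Hilbert–Schmidt norm is the $L^2(\mathbb Q)$ norm of the kernel, so this range contributes at most $\sqrt C\,r^k$.

*Degrees above $K$.* On a cell $\mathcal G\cap\{\sigma=\varsigma,J=j\}$, the test is a bounded function of $G'$ alone. Since $1_{\mathcal A}\mathcal M_t$ preserves pointwise order, the absolute contribution of the cell is at most

$$r^K\|1_{\mathcal A}\mathcal M_t1_{\rm cell}\|_2\le r^K\|1_{\mathcal A}\mathcal M_t1_{\{\sigma=\varsigma\}}\|_2.$$

By Lemma 3, the sum over cells is at most $r^K\exp(n^{o(1)})=o(1)$. This proves (3).

For a large fixed $k$, (3) gives $\mathbb E_{\mathbb P}A\le\|\Lambda_k\|_2(\mathbb E_{\mathbb Q}A)^{1/2}+\frac12$ for all large $n$. This proves the claim about ball histograms.

**Step 2: colors do not reveal short cycles.** Let $H$ be fixed and contain a cycle, possibly a loop or a double edge. We claim that

$$\sup_{|g|\le1}\big|\mathbb E[\phi_H(G)\,g(W_L(G))]\big|\to0.\tag{4}$$

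Split $H$ into its tree components $H_1$ and its other components $H_2$. Fix a copy of $H_2$, and let $\phi'_{H_1}$ be the basis function on the remaining vertices. By (1), $\langle\phi'_{H_1},\phi_{H_1}\rangle\to1$, so $\|\phi'_{H_1}-\phi_{H_1}\|_2\to0$. Applying (1) to $H$ and then to $H_1$, the expectation in (4) equals

$$(1+o(1))(\mathbb EN_{H_2})^{1/2}\sum_{S\subseteq E(H_2)}(-1)^{|H_2|-|S|}\,\mathbb E\big[\phi'_{H_1}(G)\,g(W_L(G+S))\big].$$

Each expectation in the sum is bounded by one. If $H_2$ has positive excess, then $\mathbb EN_{H_2}\to0$ and (4) follows.

Otherwise $\mathbb EN_{H_2}=O(1)$, and every component of $H_2$ has exactly one cycle. Let $\psi$ be the Hermite product of Lemma 1(b) for $H_1$, clipped to $[-M,M]$. It is a function of $W_L$ because $L\to\infty$. By Lemma 1, $\phi'_{H_1}(G)$ is within $1/M+o(1)$ of $\psi(W_L(G+S))$ in $L^1$. By Lemma 4, the expectations $\mathbb E[(\psi g)(W_L(G+S))]$ agree for all $S$ up to $o(1)$, so their alternating sum is $o(1)$. Letting $M\to\infty$ proves (4).

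**Step 3: the limiting error.** Suppose $A$ depends on $G$ only through $W_L(G)$. Applying (4) conditionally on $G'$, we may replace $\Lambda_k$ in (3) by its forest part $\Lambda_k^{\rm f}$. Thus the error is at least

$$1-\mathbb E_{\mathbb Q}(\Lambda_k^{\rm f}-1)_+-\sqrt C\,r^k-o(1).$$

The variable $\Lambda_k^{\rm f}$ is bounded in $L^2$. By Lemma 1, it converges in law to the terms with $\sum_Tm_T|T|\le k$ in Mehler's expansion

$$\Lambda_\infty=\prod_T\sum_{m_T\ge0}s^{m_T|T|}h_{m_T}(X_T)h_{m_T}(X'_T).$$

This expansion converges in $L^2$ since $s^2<\alpha$. Letting $n\to\infty$ and then $k\to\infty$ gives the lower bound $1-\mathbb E(\Lambda_\infty-1)_+=\varepsilon(s)$. $\square$

### B.4 PROOF OF THEOREM 3

Here we use simple graphs.

**Lemma 5.** *If $L-L_*\to\infty$, then $W_L(G)$ determines a list of $\exp(o(n\log n))$ unlabeled graphs that contains $G$ whp.*

*Proof of Theorem 3.* Call an unlabeled graph *likely* if its conditional probability given its own histogram is at least $e^{-\eta_nn\log n}$. By Lemma 5, $G$ is likely whp when $\eta_n\to0$ slowly enough.

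Let $\mathcal E$ consist of the pairs of graphs with at most $\lambda n$ edges each that have a common subgraph of excess at least $cn$. Under $\mathbb P$, the aligned intersection is an Erdős–Rényi graph of mean degree $\lambda s+o(1)>1$. Its giant component has linear excess whp, so $\mathbb P(\mathcal E)\to1$ for a small $c>0$. A union bound over the subgraphs of $G$ gives

$$\mathbb Q(\mathcal E)\le(2\lambda)^{\lambda n}n^{-cn}.$$

Accept if some pair of likely graphs in $\mathcal E$ has the observed histograms. Under $\mathbb P$ this happens whp. Under $\mathbb Q$, each accepted pair of histograms has probability at most $e^{2\eta_nn\log n}$ times that of its witness, and distinct pairs have distinct witnesses. Hence $\mathbb Q(\text{accept})\le e^{2\eta_nn\log n}\mathbb Q(\mathcal E)\to0$. $\square$

## C PROOF FOR LEMMAS

### C.1 PROOF FOR LEMMA 1

By (1), $\langle N_T,\phi_S\rangle$ vanishes unless $S$ is a subforest of $T$. If such an $S$ has $c$ components, the coefficient is asymptotic to a positive constant times $n^{1-c/2}$. So, up to $o(1)$ in $L^2$, the variables $(N_T-\mathbb EN_T)/\sqrt n$ are obtained from the tree functions $\phi_S$ by a fixed invertible triangular map. Inverting it gives linear combinations $\zeta_T$ of centered tree counts with $\|\zeta_T-\phi_T\|_2\to0$. The degree of $\zeta_T$ is $|T|$, and its coefficient of $N_T$ is $(1+o(1))(\mathbb EN_T)^{-1/2}$.

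A joint cumulant of tree counts in $G$ and $G'$ is a sum over connected overlap patterns. A pattern with $v$ vertices and $m$ edges contributes $O(n^{v-m})=O(n)$. Therefore the cumulants of the $\zeta_T$ of order at least three tend to zero. Their covariances follow from $\mathcal M_s\phi_T=s^{|T|}\phi_T$. This gives convergence to the tree experiment, with all moments.

For a forest $H$, put $\psi_H=\prod_Th_{m_T}(\zeta_T)$. It has degree $|H|$, and $\|\psi_H\|_2\to1$. The only partition of $E(H)$ into $\sum_Tm_T$ trees is the partition into components. Hence

$$\Delta_H\psi_H\sim\prod_T\sqrt{m_T!}\,(\mathbb EN_T)^{-m_T/2}\sim(\mathbb EN_H)^{-1/2}.$$

By (1), $\langle\psi_H,\phi_H\rangle\to1$, so $\|\psi_H-\phi_H\|_2\to0$.

Finally, define $\xi_T$ by replacing each tree count $N_S$ in $\zeta_T$ with the number of locally injective homomorphisms from $S$ to the simplified graph, divided by $|\mathrm{Aut}\,S|$. This is a sum over vertices of a function of the depth-$|S|$ color. It differs from $N_S$ only through connected subgraphs of bounded size that contain a cycle, and their expected number is $O(1)$. Adding a prescribed edge also changes the count by $O(1)$ in expectation. Both claims follow. $\square$

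### C.2 PROOF FOR LEMMA 2

A *core* is a connected multigraph of minimum degree at least two. A core with $m$ edges and excess $y\ge1$ is a subdivision of a multigraph with at most $2y$ vertices and $3y$ edges. Listing the endpoints and lengths of these edges shows that there are at most $(2m)^{9y}$ such cores.

Put $\ell=\log n/(2\log\lambda)$. Let $\mathcal A$ be defined by three conditions, with $C_1$ a large constant:

1. Every core contained in the graph with $m\le K$ edges and excess $y\ge1$ has $m>y\ell$.
2. Every set of $v\le2k_1$ vertices spans fewer than $v+C_1v/\omega$ edges.
3. There are at most $\lambda^{2\omega}$ cycles of length at most $\omega$.

A core has at most $\lambda^mn^{-y}$ expected copies. So condition 1 fails with probability at most $K\sum_{y\ge1}((2K)^9n^{-1/2})^y$, which is $o(1)$ for $\delta<1/20$.

For condition 2, put $y=\lceil C_1v/\omega\rceil$. The failure probability for a given $v$ is at most

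$$\binom nv\Big(\frac{e\lambda v}{2n}\Big)^{v+y}\le(e^2\lambda)^v(e\lambda e^{-\omega})^y\le e^{-v-\omega/4}.$$

These bounds sum to $o(1)$. Condition 3 holds whp by Markov's inequality, since the expected number of such cycles is $O(\lambda^\omega)$.

(a) Put $\tau=\Psi(t^2)<1$. A connected graph with a cycle is a core with a rooted tree attached at each vertex. A core with $m$ edges has at most $m$ vertices, so the total weight $t^{2|H|}$ of graphs with that core is at most $t^{2m}(\tau/t^2)^m=\tau^m$. The connected admissible graphs with at most $K$ edges therefore have total weight at most

$$\frac{\tau}{t^2}+\sum_{m\ge1}\tau^m+K\sum_{y\ge1}\big((2K)^9\tau^\ell\big)^y.$$

This is bounded when $\delta$ is small. Arbitrary admissible graphs are multisets of connected ones. Their total weight is at most the product of $(1-t^{2|H|})^{-1}$ over connected $H$, which is also bounded.

(b) The graph $H$ has at most $2k$ vertices. By condition 2, its cyclic components have total excess at most $2C_1k/\omega$. At most $2k/\omega$ of them have more than $\omega$ vertices. By condition 3, at most $\lambda^{2\omega}\le k/\omega$ are smaller.

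(c) Two cycles in an $L$-ball give a core of excess one with at most $4L+2$ edges. This contradicts condition 1. $\square$

### C.3 PROOF FOR LEMMA 3

**Step 1: the cut graph.** Call a vertex *heavy* if more than $R$ non-backtracking walks of length at most $L$ start from it in the multigraph. Let $F$ be the set of edges with an endpoint within distance $L$ of a heavy vertex.

The following procedure finds $F$. Write $\bar h$ for the partner of a half-edge $h$. Put $m_0=0$. In round $j\le L$, the vertex of $h$ sends along $h$ the number

$$m_j(h)=\min\Big(R+1,\ 1+\sum_{h'\ne h}m_{j-1}(\bar h')\Big),$$

where $h'$ ranges over its other half-edges. A vertex is heavy exactly when $1+\sum_hm_L(\bar h)>R$. In further rounds $j=0,\dots,L$, each vertex announces whether it is within distance $j$ of a heavy vertex.

The *type* of a half-edge is the ordered pair of transcripts sent and received along it. Two types are *complementary* if one is the reverse of the other. The number $B$ of types satisfies

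$$\log B=O(L\log R)=O(a^2).$$

Cut every edge outside $F$ into two typed *stubs*. Let $\sigma(G)$ record $F$ and the number of stubs of each type at each vertex, up to relabeling.

Every pairing of complementary stubs reproduces the same messages, by induction on the round. It therefore has the same heavy vertices, the same $F$ and the same stubs. Conversely, every multigraph with these data arises from such a pairing. Parallel edges have equal types, as do the two halves of a loop. So the number of pairings that produce a given multigraph is proportional to

$$2^{-\#\{\text{loops outside }F\}}\prod_{e\notin F}\frac1{x_e!},$$

where $x_e$ is the multiplicity of $e$. Its Poisson probability is proportional to the same quantity. **Given $\sigma$, the graph is therefore a uniform pairing of complementary stubs.**

**Step 2: $F$ is a small forest whp.** Ball sizes are dominated by a Galton–Watson process $(Z_i)$ with Poisson$(\lambda)$ offspring. The quantities $\psi_i=\log\mathbb Ee^{\theta Z_i}$ satisfy $\psi_{i+1}=\lambda(e^{\psi_i}-1)$. For $\theta=c\lambda^{-j}$ with $c$ small, induction gives $\psi_i\le2c\lambda^{i-j}$ for $i\le j$. By Jensen's inequality, $\lambda^{-j}\sum_{i\le j}Z_i$ has a uniformly bounded exponential moment.

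Put $R_1=R/((2L+1)(4L+4))$, so that $R_1\ge ca^4\lambda^L$. Let $\mathcal E(z)$ be the event that some vertex within distance $L+1$ of $z$ has more than $R_1$ vertices in its $L$-ball. Let $V_j$ be the number of vertices in the $j$-ball of $z$. Symmetry and Cauchy–Schwarz give

$$\Pr(\mathcal E(z))\le\mathbb E\big[1_{\{V_L>R_1\}}V_{L+1}\big]\le e^{-c'a^4}.\tag{5}$$

Suppose $G\in\mathcal A$. In a ball with at most one cycle, a non-backtracking walk from the center is determined by its endpoint and its winding number. So the $L$-ball of a heavy vertex has more than $R/(2L+1)$ vertices. In particular, every vertex incident to $F$ satisfies $\mathcal E(z)$.

Suppose also that $F$ has a cycle, and let $\Gamma$ be a shortest one, of length $m$. Distances in $F$ between its vertices equal distances along $\Gamma$. We can thus choose $q=\max(1,\lfloor m/(4L+3)\rfloor)$ vertices of $\Gamma$ whose $F$-balls of radius $2L+1$ are disjoint. Each such ball contains at most $4L+3$ vertices of $\Gamma$. It also contains a heavy vertex $v$, the $L$-ball of $v$, and a path of length at most $L+1$ from $v$ to $\Gamma$.

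Delete the edges of $\Gamma$. Each vertex in the $L$-ball of $v$ is still reached, by a path of length at most $L$ inside that ball, from $v$ or from a vertex of $\Gamma$. One of these at most $4L+4$ starting points reaches more than $R_1$ vertices. Hence $\mathcal E(z)$ holds in $G-E(\Gamma)$ for $q$ vertices $z$ of $\Gamma$, with vertex-disjoint witnesses.

By the inequality of van den Berg & Kesten (1985), increasing events on independent edges occur disjointly with probability at most the product of their probabilities. The expected number of $m$-cycles is at most $\lambda^m$. By the Mecke formula, deleting the counted cycle leaves a multigraph with the original law. Therefore

$$\Pr(G\in\mathcal A,\ F\text{ has a cycle})\le\sum_{m\ge1}(2\lambda)^m\exp\Big(-c'a^4\max\Big(1,\frac m{8L+6}\Big)\Big)=o(1).$$

**Step 3: the good values, and part (a).** Call a vertex *exceptional* if it meets $F$ or has degree above $\omega$. Let $\Sigma$ consist of the values for which:

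- $F$ is a forest;
- $|G|\le\lambda n$ and all degrees are at most $\log n$;
- at most $ne^{-2\omega}$ vertices are exceptional.

By Step 2, (5) and Poisson tail bounds, $\mathcal G=\mathcal A\cap\{\sigma\in\Sigma\}$ has probability $1-o(1)$.

An unexceptional vertex has one of at most $(B+1)^\omega=n^{o(1)}$ multisets of stubs, and only their counts matter. An exceptional vertex can be described with $O(\log^2n)$ bits. Thus

$$\log|\Sigma|\le n^{o(1)}+O(ne^{-2\omega}\log^2n)=o(k_1).\tag{6}$$

The balls of heavy vertices lie in $F$, so $\sigma$ determines them. On $\mathcal G$, every other ball has at most $R$ vertices and at most one cycle. There are at most $4^RR^2=n^{o(1)}$ such rooted graphs. Taking $J$ to be their histogram proves (a).

**Step 4: the rank bound.** Fix $u\in(t^2,\alpha)$ and $k_0\le k\le k_1$. We claim that, as functions on $\Sigma$,

$$\dim\operatorname{span}\big\{\mathbb E[N_H\mid\sigma]:H\text{ admissible},\ |H|\le k\big\}\le u^{-k}e^{o(k)}.\tag{7}$$

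By Lemma 2(b), each such $H$ has cycle rank at most $x=\lceil Ck/\omega\rceil$. Its 2-core splits into at most $3x$ edge-disjoint *threads*: isolated cycles, and paths between branch vertices whose ends may coincide. Every cycle of $H$ is a union of threads. Give each thread a starting point and a direction.

Up to a constant factor, $N_H$ counts embeddings of $H$ that are injective on vertices and half-edges. Classify these embeddings by recording, on each thread, the first edge not mapped into $F$, if there is one, and its type.

For a given class, cut each recorded edge into two typed pendant half-edges. Mark as *forced* all earlier edges of its thread, and all edges of uncut threads. If a cycle remains, all its edges are forced into the forest $F$, so the class is empty. Otherwise we obtain a decorated forest $D$.

By Step 1, the conditional expected size of the class is a weighted sum over injective, incidence-preserving maps of the vertices and half-edges of $D$. These maps send:

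- each forced edge to an edge of $F$;
- each other edge to an edge of $F$ or to two complementary stubs;
- each pendant half-edge to a stub of its prescribed type.

The weight is the probability that the required disjoint pairs of stubs all occur. In a uniform pairing, this depends only on $\sigma$ and on the number of stubs of each type used. **It does not depend on which pendant half-edges were partners in $H$.** The sum is thus a function $f_D(\sigma)$ determined by the isomorphism type of $D$.

It remains to count these types. Since $\prod_T(1-u^{|T|})^{-1}<\infty$, there are $O(u^{-k})$ forests with at most $k$ edges and no isolated vertices. The forest $D$ has at most $2k$ vertices, at most $6x$ isolated vertices and at most $6x$ pendant half-edges. An edge set in a forest is determined by its odd-degree vertices, and the forced set has at most $6x$ of these. So the number of decorations is at most

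$$(6x+1)\binom{2kB+6x}{6x}\binom{2k+6x}{6x}=\exp\Big(O\Big(\frac k\omega\log(B\omega)\Big)\Big)=e^{O(k/a)}.$$

This proves (7).

**Step 5: part (b).** Let $\Pi$ be the orthogonal projection onto the span of the indicators $1_{\{\sigma=\varsigma\}}$ with $\varsigma\in\Sigma$. Let $\nu_k$ be the rank of $\Pi\mathcal M_t^{\le k}1_{\mathcal A}$. Truncating (2) as a power series in $t$ shows that the kernel of $\mathcal M_t^{\le k}$ has the form

$$\sum_{|H|\le k}g_H(|G|,|Y|)\,N_H(G)N_H(Y).$$

For $Y\in\mathcal A$, only admissible $H$ contribute. The number $|G|$ is determined by $\sigma$ and takes at most $\lambda n+1$ values on $\Sigma$. By (7),

$$\nu_k\le(\lambda n+1)u^{-k}e^{o(k)}\qquad(k_0\le k\le k_1).$$

For $k<k_0$, the bound at $k_0$ applies and is $\exp(n^{o(1)})$. For $k>k_1$, (6) gives $\nu_k\le|\Sigma|=e^{o(k)}$.

The singular values of $\Pi\mathcal M_t1_{\mathcal A}$ with index above $\nu_k$ are at most $t^{k+1}$. Since $t^2<u$,

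$$\sum_{\varsigma\in\Sigma}\frac{\|1_{\mathcal A}\mathcal M_t1_{\{\sigma=\varsigma\}}\|_2^2}{\Pr(\sigma=\varsigma)}=\|\Pi\mathcal M_t1_{\mathcal A}\|_{\rm HS}^2\le\sum_{k\ge0}\nu_kt^{2k}\le\exp(n^{o(1)}).$$

Cauchy–Schwarz gives (b). $\square$

### C.4 PROOF FOR LEMMA 4

Put $p=\lambda/n$. Let $S$ have $v$ vertices, $m$ edges, $c$ components and $q$ cycles, so that $v-m=c-q$. Place it by a uniform random injection $\iota$, and put $G_1=G\cup\iota(S)$. The probability of a pair $(G_1,\iota)$ with $\iota(S)\subseteq G_1$ is $\Pr(G=G_1)/((n)_vp^m)$, where $(n)_v$ is the falling factorial.

The *class* of a directed edge is the pair of depth-$L$ colors of its endpoints. Call a class *small* if it occurs in some graph and both colors have at most $R$ vertices. There are at most $4^{2R}=n^{o(1)}$ small classes. Let $U_b$ count the directed edges of class $b$. A small class occurs in a tree with at most $2R$ vertices. Counting components isomorphic to that tree gives

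$$\mathbb EU_b\ge ne^{-O(R\log R)}=n^{1-o(1)}.$$

Changing one edge affects colors only within distance $L$ of it. The maximum degree $D$ satisfies $\mathbb ED^{O(L)}=n^{o(1)}$. So the Efron–Stein inequality gives $\operatorname{Var}U_b\le n^{1+o(1)}$. Let $\mathcal E$ be the event that all degrees are at most $\log n$ and $U_b=(1\pm n^{-1/3})\mathbb EU_b$ for every small $b$. By Chebyshev's inequality, $G$ satisfies $\mathcal E$ whp. So does $G_1$, since planting $S$ changes each $U_b$ by only $n^{o(1)}$.

Choose a directed edge $x_iy_i$ on each cycle of $\iota(S)$, and let $b_i$ be its class in $G_1$. Whp the $L$-balls in $G$ around the vertices of $\iota(S)$ are disjoint trees of total size at most $a\lambda^L$. The colors in $b_i$ then have at most $(2L+1)a\lambda^L\le R$ vertices, so $b_i$ is small.

For each $i$, independently choose a uniform directed edge $x_i'y_i'$ of class $b_i$. Replace $x_iy_i$ and $x_i'y_i'$ by $x_iy_i'$ and $x_i'y_i$, and call the result $G_2$. Declare *success* if:

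- $G_1\in\mathcal E$ and all $b_i$ are small;
- the $2q$ chosen endpoints are distinct and lie outside $\iota(S)$;
- the new edges were absent from $G_1$.

Success holds whp, because each choice has $n^{1-o(1)}$ options and only $O(\log^2n)$ are excluded. On success, every vertex keeps the multiset of old colors of its neighbors. By induction on depth, all colors up to depth $L$ are unchanged. Hence $W_L$, the number of edges, each $U_b$ and the event $\mathcal E$ are preserved.

Let $S^*$ be the forest obtained from $S$ by replacing each chosen edge with two pendant edges. It has $c$ components. For $\mathbf b=(b_1,\dots,b_q)$, let $X_{\mathbf b}$ count embeddings of $S^*$ in which $x_iy_i'$ and $x_i'y_i$ have class $b_i$, while $x_iy_i$ and $x_i'y_i'$ are non-edges. These embeddings correspond exactly to the ways of reversing the operation. So the law of $G_2$, restricted to success, has the following density with respect to $G(n,p)$:

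$$\varrho=1_{\mathcal E}\sum_{\mathbf b\text{ small}}\frac{X_{\mathbf b}}{(n)_vp^m\prod_iU_{b_i}}.$$

We have $\mathbb EX_{\mathbf b}=O(n^c)$. Changing one edge changes $X_{\mathbf b}$ by at most $n^{c-1}(D+2)^{O(L)}$, so Efron–Stein gives $\operatorname{Var}X_{\mathbf b}\le n^{2c-1+o(1)}$. On $\mathcal E$ each denominator is $n^{c-o(1)}$, and there are $n^{o(1)}$ terms. Replacing all counts by their means therefore gives a constant $\gamma_n$ with

$$\mathbb E|\varrho-\gamma_n1_{\mathcal E}|\le n^{-1/3+o(1)}.$$

Both $\mathbb E\varrho$ and $\Pr(\mathcal E)$ tend to one, so $\gamma_n\to1$. Thus $G_2$ is within $o(1)$ of $G$ in total variation, while $W_L(G_2)=W_L(G_1)$ whp. $\square$

### C.5 PROOF FOR LEMMA 5

We may assume $L=O(\log\log n)$. Put $d=L-1$. Let $\pi_d(\tau)$ be the probability that the Poisson$(\lambda)$ Galton–Watson tree, cut at depth $d$, has type $\tau$. If the root has subtrees $\tau_1,\dots,\tau_m$, then $\pi_d(\tau)\le\lambda^m\prod_i\pi_{d-1}(\tau_i)$. Iterating gives

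$$\pi_d(\tau)\le\lambda^{Z_1+\dots+Z_{d-j}}\prod_{w\text{ in generation }d-j}\pi_j(\tau_w).$$

The entropy of $\pi_j$ is at least that of $(Z_1,\dots,Z_j)$, which grows at least linearly in $j$ because the process survives with positive probability. Fix $j$ so that it exceeds $2+\lambda\log\lambda/(\lambda-1)$.

By the Kesten–Stigum theorem, $Z_i/\lambda^i$ has a positive limit almost surely on survival. Hence, on survival, $Z_{d-j}/\log n\to\infty$ and $Z_1+\dots+Z_{d-j}\sim Z_{d-j}\lambda/(\lambda-1)$. The law of large numbers for the independent subtrees $\tau_w$ then shows that whp on survival,

$$\pi_d(\tau)\le e^{-Z_{d-j}}\le n^{-3}.$$

Call a vertex *rare* if its $d$-ball is a tree $\tau$ with $\pi_d(\tau)\le n^{-3}$. The ball of a given vertex couples with the Galton–Watson tree whp. So all but $o(n)$ vertices of the giant component are rare whp.

Whp all degrees are at most $\log n$, and then all balls of radius $2d$ have $n^{o(1)}$ vertices. For a tree $\tau$ of that size, two given vertices have disjoint balls of type $\tau$ with probability at most $(1+o(1))\pi_d(\tau)^2$. Summing over vertex pairs and rare types gives $O(1/n)$. Also, whp only $n^{o(1)}$ vertices have a cycle in their $d$-ball. Consequently, every rare vertex shares its depth-$d$ color with at most $n^{o(1)}$ vertices.

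We now describe $G$ given $W_L(G)$. Number the vertices in order of color, and specify the vertex set of the giant component with $n$ bits. The depth-$L$ color of a vertex lists the depth-$d$ colors of its neighbors, so each rare neighbor costs $o(\log n)$ bits.

The remaining edges of the giant component lie within a set of $o(n)$ vertices. There are $o(n)$ of them, since the sum of squared degrees is $O(n)$ whp. The rest of $G$ is whp a forest plus $o(n)$ edges, and an unlabeled forest costs $O(n)$ bits. The whole description has $o(n\log n)$ bits, and decoding all descriptions of that length gives the list. $\square$
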